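# Making any estimate of a high-dimensional normal mean exactly minimax, and what it costs

Claude

*Autonomous unpublished manuscript*

*Keywords and phrases:* black-box estimates; generalized cross-validation; minimaxity; model robustness; restricted Bayes estimates; Stein estimates.

## SUMMARY

Li's derivation of generalized cross-validation rests on replacing a linear smoother by a Stein estimate that dominates the raw data and converges as fast as the smoother. We obtain such a replacement for every measurable estimate of a normal mean in $R^n$, when the errors are independent with a known common variance and $n$ exceeds an absolute constant. The new estimate is computed by rerunning the given one on perturbed data, and it strictly dominates the raw data at every mean. If at least three coordinates of the mean are at most $\exp\{o(\sqrt{n/\log n})\}$ standard deviations in size, its total risk is at most $1+o(1)$ times the original risk, plus $2n^{-2}\sigma^2$.

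Some restriction on the mean is unavoidable. On a ball of radius $\rho\sigma$, $\rho\ge n^3$, the worst-case additive price of minimaxity has exact order $\sigma^2\min\{n,\sqrt n\log\rho\}$. For unknown variance, an independent chi-squared estimate with $\nu\gg\log n$ degrees of freedom gives exact dominance everywhere and a factor $1+o(1)$ at polynomially bounded means.

## 1. Introduction

Suppose that we observe

$$y=\mu+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n),\qquad \mu\in R^n. \tag{1.1}$$

Except in Section 5 the variance is known, and we take $\sigma=1$. The risk of an estimate $\delta$ is $R(\mu,\delta)=E\|\delta-\mu\|^2$. The raw data $y$ have risk $n$, and $\delta$ is minimax exactly when $R(\mu,\delta)\le n$ for all $\mu$. An estimate designed for smooth or sparse means can do far better than $y$ when its premise holds, and far worse when it fails. We ask whether the first property can be kept while the second is removed.

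For a linear estimate $\hat\mu=(I-A)y$, with $A$ symmetric and its largest eigenvalue below $\frac12\operatorname{tr}A$, Stein (1981) found a scalar $\psi(y)$ such that

$$y+\psi(y)(\hat\mu-y) \tag{1.2}$$

dominates $y$. Li and Hwang (1984) showed that (1.2) inherits the consistency of $\hat\mu$, and also its rate unless $R(\mu,\hat\mu)\to0$. Under a trace condition the two estimates are asymptotically equivalent. This is Theorem 2.2 of Li (1983). There it justifies passing from linear smoothers to Stein estimates, after which minimizing the unbiased risk estimate leads to generalized cross-validation (GCV).

These facts concern a fixed matrix. The following estimates lie beyond them.

**Example 1. Tuned smoothers.** Selection by GCV can destroy the minimaxity of Stein estimates. Let $A_1,A_2$ project on orthogonal subspaces of dimension $m\ge5$. The Stein estimates are $y-(m-2)A_hy/\|A_hy\|^2$, and GCV picks the smaller $\|A_hy\|$. Take $\mu=t(e_1+e_2)$, with $e_h$ a unit vector in the range of $A_h$. If $\delta$ is the selected estimate, then almost surely

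$$t\{\|\delta-\mu\|^2-\|\varepsilon\|^2\}\longrightarrow-2(m-2)\min_h\langle\varepsilon,e_h\rangle\qquad(t\to\infty).$$

The left side is uniformly integrable because $E(t/\|A_hy\|)^4$ is bounded. Hence $t\{R(\mu,\delta)-n\}\to2(m-2)/\sqrt\pi>0$.

**Example 2. Thresholding.** At any fixed positive threshold, soft thresholding has risk above $n$ when all coordinates of $\mu$ are large. One would like a minimax estimate that keeps its risk, including the leading constant, at all sparse vectors.

**Example 3. Bayes rules and black boxes.** Hodges and Lehmann (1952) asked how much Bayes risk must be given up to keep the maximum risk below a prescribed bound. The same question arises for a regression tree or a neural denoiser, which may be discontinuous and available only as a program.

We show that (1.2), with a small correction, works for every measurable $\hat\mu$. For instance, let $n$ be large and suppose that three coordinates of $\mu$ are bounded by a fixed power of $n$. Our estimate $\tilde\mu$, which dominates $y$ on all of $R^n$, then satisfies

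$$R(\mu,\tilde\mu)\le\{1+O(n^{-1/2}\log^{3/2}n)\}\,R(\mu,\hat\mu)+2n^{-2}. \tag{1.3}$$

Earlier minimax constructions use the form of the target. George (1986) mixes superharmonic marginals to shrink toward several targets. Kuriki and Takemura (2000) shrink toward smooth convex sets, and Zhou and Hwang (2005) design particular minimax thresholding rules. Efron and Morris (1971), Berger (1982) and Bickel (1984) study the Hodges–Lehmann compromise for normal priors or parametric submodels.

Oracle inequalities based on unbiased risk estimates, such as those of Leung and Barron (2006) and Barnhard (2026), restrict the candidates and carry a positive remainder, so they do not give dominance. For arbitrary estimates, Oliveira, Lei and Tibshirani (2021) estimate the risk at an inflated noise level. Ordentlich (2020), the closest in spirit, combines two arbitrary denoisers for the binary symmetric channel by randomization, with a vanishing additive excess loss per symbol. We need no excess at all relative to $y$, and a vanishing *relative* excess with respect to $\hat\mu$. We know of no earlier result giving both for arbitrary estimates.

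Section 2 explains the construction, and Section 3 states the main theorem. Section 4 shows that nonlinear estimates meet an obstruction at distance about $e^{\sqrt n}$ from the origin, and that our bounds have the right dependence on this distance. Section 5 treats unknown variance. Proofs are collected in Section 6. Normality is used throughout, and no attempt is made to obtain constants suitable for small samples.

## 2. Replacing the trace: heuristics

Put $g=\hat\mu-y$. In the linear case $g=-Ay$, and $2\operatorname{tr}A-\|Ay\|^2$ estimates the gain of $\hat\mu$ over $y$. In general, draw $z\sim N(0,I_n)$ and set $y'=y+n^{-1/2}z$. Then

$$-2\sqrt n\,\langle z,g(y')\rangle-\|g(y')\|^2$$

is a noisy estimate of the gain at $y'$. Such perturbation estimates are familiar from Breiman (1992) and Ramani, Blu and Unser (2008). For a discontinuous $g$, however, the gain at $y'$ need not resemble the gain at $y$.

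We therefore repeat the perturbation to obtain a path $y=y_0,y_1,y_2,\dots$, and read it backward. A forecaster moving toward $y_0$ chooses a weight for $g$ at each point and afterwards sees a noisy report of the gain. Consecutive points have nearly the same distribution. A guarantee on the forecaster's cumulative gain thus becomes a guarantee on its expected gain at $y_0$.

The forecaster uses exponential weights with a very small initial stake on $g$, so it can lose almost nothing relative to $y$. Asymmetric guarantees of this kind are known in sequential prediction; see Even-Dar et al. (2008) and Kapralov and Panigrahy (2011), who also discount past gains. Here discounting pays for the drift in the noise level along the path. Averaging over starting points, as in Juditsky, Rigollet and Tsybakov (2008), controls the effect of starting. Finally, a small multiple of the James–Stein (1961) improvement in three coordinates repays the stake.

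## 3. The Stein version of an arbitrary estimate

Let $\hat\mu:R^n\to R^n$ be Borel measurable. For $\Gamma\subset\{1,\dots,n\}$, let $x_\Gamma$ be $x$ with the coordinates outside $\Gamma$ set to zero. Define

$$d(x)=\min_{\#\Gamma=3}\|x_\Gamma\|,\qquad \ell(x)=\log\{n+d(x)\},$$

$$\beta(x)=e^{-10\ell(x)},\qquad \kappa(x)=\min\{1/2,\ 20\sqrt{\ell(x)/n}\},\qquad\gamma=1/120 .$$

With $\Pi$ the projection on the ball of radius $2\sqrt n$ about the origin, we now put

$$g(x)=\Pi(\hat\mu(x)-x)\,1\{\ell(x)\le\sqrt n\}. \tag{3.1}$$

Draw independent $z_j\sim N(0,I_n)$, and let

$$y_0=y,\qquad y_j=y_{j-1}+n^{-1/2}z_j,\qquad \xi_j=-\gamma\{2n^{-1/2}\langle z_j,g(y_j)\rangle+n^{-1}\|g(y_j)\|^2\}.$$

For each $k\ge0$, start from $S_{k,k}=\beta(y_k)$ and compute, for $j=k,\dots,1$,

$$S_{k,j-1}=\beta(y_{j-1})+\{1-\kappa(y_{j-1})\}\log\{1+(e^{S_{k,j}}-1)e^{\xi_j}\}. \tag{3.2}$$

Fix an integer $1\le K\le n$ and set

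$$S_k=S_{k,0},\qquad\psi_k=1-e^{-S_k},\qquad\psi=K^{-1}\sum_{k=K}^{2K-1}\psi_k .$$

Choose a triple $\Gamma$ uniformly at random, and let $J=y-y_\Gamma/\|y_\Gamma\|^2$. The *Stein version* of $\hat\mu$ is

$$\tilde\mu=(1-n^{-3})\{y+\psi\,g(y)\}+n^{-3}J. \tag{3.3}$$

It uses $2K$ evaluations of $\hat\mu$. Risks include the auxiliary randomness. By Jensen's inequality, the nonrandomized estimate $E(\tilde\mu\mid y)$ also satisfies all the bounds below. Write

$$\eta(\mu)=\ell(\mu)\Big\{\sqrt{\frac{\log n}{n}}+\frac{\log n}{K}\Big\}.$$

**Theorem 3.1.** *There are absolute positive constants $n_0,c_0,C$ such that the following hold under (1.1) with $\sigma=1$, for $n\ge n_0$, $1\le K\le n$, every measurable $\hat\mu$ and every $\mu\in R^n$.*

*(i) $R(\mu,\tilde\mu)<n$.*

*(ii) $R(\mu,\tilde\mu)\le R(\mu,\hat\mu)+C\ell(\mu)(\sqrt n+n/K)$.*

*(iii) If $\eta(\mu)\le c_0$, then*

$$\begin{aligned}R(\mu,\tilde\mu)&\le R(\mu,\hat\mu)+C\eta(\mu)\,n\,P\{\|\hat\mu-\mu\|^2>n/40\}+2n^{-2}\\&\le\{1+40C\eta(\mu)\}R(\mu,\hat\mu)+2n^{-2},\end{aligned} \tag{3.4}$$

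*and*

$$E\|\tilde\mu-\hat\mu\|\le C\{n^{-1/2}R(\mu,\hat\mu)+n^{-2}\}. \tag{3.5}$$

The first line of (3.4) says that, apart from $2n^{-2}$, a price is paid only for the chance that $\hat\mu$ has a loss of order $n$. The following nonlinear counterpart of Theorem 2.2 of Li (1983) is immediate.

**Corollary 3.2.** *Take $K=n$. Let $\hat\mu_n$ be any estimates, let $\mu_n$ be any means, and put $R_n=R(\mu_n,\hat\mu_n)$.*

*(a) If $\ell(\mu_n)=o(\sqrt n)$ and $R_n=o(n)$, then $R(\mu_n,\tilde\mu_n)=o(n)$.*

*(b) If $\ell(\mu_n)=o(\sqrt{n/\log n})$ and $n^2R_n\to\infty$, then $\limsup R(\mu_n,\tilde\mu_n)/R_n\le1$. If also $R_n=o(n)$, then $\|\tilde\mu_n-\hat\mu_n\|^2/R_n\to0$ in probability.*

*When $d(\mu_n)$ is bounded by a fixed power of $n$, any $K\le n$ with $K/\log^2n\to\infty$ suffices.*

In Example 1, the whole tuned procedure may be taken as $\hat\mu$, so minimaxity is restored after selection. In Example 2, a vector with three zero coordinates has $\ell(\mu)=\log n$. Thus (1.3) holds at all such vectors, however large their other entries. In Example 3, take $K=n$ and integrate (3.4). For every prior supported on $\{d(\mu)\le n^a\}$, with $a$ fixed and $n$ large, some minimax estimate has Bayes risk at most $1+O(n^{-1/2}\log^{3/2}n)$ times the optimum, plus $2n^{-2}$.

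## 4. The price of minimaxity

The linear theory needs no condition on the size of $\mu$. The next theorem shows that the general theory does, whatever construction is used. Let $N$ denote a standard normal variable.

**Theorem 4.1.** *There are absolute constants $n_0,C$ such that, for $n\ge n_0$ and $\rho\ge n^3$, some estimate $\hat\mu$ has the following property. For every minimax estimate $\delta$, possibly randomized, there is a $\mu$ with $\|\mu\|\le\rho$ and*

$$R(\mu,\delta)-R(\mu,\hat\mu)\ge n\,P\Big\{|N|\le\frac{\log\rho}{5\sqrt n}\Big\}-C\sqrt n. \tag{4.1}$$

Combining this with parts (i) and (ii) of Theorem 3.1 gives the exact order.

**Corollary 4.2.** *Uniformly in large $n$ and $\rho\ge n^3$,*

$$\sup_{\hat\mu}\ \inf_{\delta\text{ minimax}}\ \sup_{\|\mu\|\le\rho}\{R(\mu,\delta)-R(\mu,\hat\mu)\}\asymp\min\{n,\sqrt n\log\rho\}.$$

*The Stein version with $K=\lceil\sqrt n\rceil$ attains this order for all such $\rho$ at once.*

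If $\log\rho_n/\sqrt n\to\infty$, the right side of (4.1) is $n-o(n)$. At the means supplied by the theorem, $\hat\mu$ is then consistent, while $\delta$ is asymptotically no better than the raw data. The scale $\sqrt n$ in Corollary 3.2(a) is therefore sharp. Also, $R(\mu,\hat\mu)\le n$ at the mean in (4.1). So on these balls, with $K=n$, the relative excess in (3.4) cannot be reduced by more than a factor of order $\sqrt{\log n}$.

## 5. Unknown variance

Now let $\sigma$ be unknown. Suppose that $s^2$ is independent of $y$ and that $\nu s^2/\sigma^2\sim\chi^2_\nu$. The given estimate $\hat\mu(y,s)$ may use $s$. Fix a number $L$ and put

$$\omega=20\sqrt{L/\nu},\qquad \sigma_0^2=s^2/(1+\omega).$$

Compute $g$ and $\psi$ from the data $y/\sigma_0$ and the map $x\mapsto\hat\mu(\sigma_0x,s)/\sigma_0$, using the indicator $1\{\ell(x)\le L\}$ in (3.1). Define

$$\tilde\mu=(1-n^{-3})\{y+\sigma_0\psi\,g(y/\sigma_0)\}+n^{-3}\Big\{y-\frac{\nu s^2}{\nu+2}\,\frac{y_\Gamma}{\|y_\Gamma\|^2}\Big\}. \tag{5.1}$$

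**Theorem 5.1.** *There are absolute positive constants $n_0,c_1,C$ such that, if $n\ge n_0$, $K\le n$ and*

$$4\log n\le L\le c_1\min\{\nu,\ K/\log n,\ \sqrt{n/\log n}\},$$

*then (5.1) has risk below $n\sigma^2$ for all $\mu$ and $\sigma$. Whenever $\ell(\mu/\sigma)\le L/2$,*

$$E\|\tilde\mu-\mu\|^2\le(1+C\eta')E\|\hat\mu-\mu\|^2+2n^{-2}\sigma^2,$$

*where $\eta'=L\{\sqrt{(\log n)/n}+(\log n)/K\}+\sqrt{L/\nu}$.*

For polynomially bounded $\mu/\sigma$, take $K=n$ and let $L$ be a suitable multiple of $\log n$. Then $\eta'\to0$ as soon as $\nu/\log n\to\infty$.

## 6. Proofs

The letters $c,C$ denote positive absolute constants, and $n$ is always sufficiently large. We use the standard bounds

$$P\{|\chi^2_m-m|>x\}\le2e^{-x^2/(8m)}\quad(0\le x\le m),\qquad E[\chi_n^2;\ \chi_n^2>2n]\le Ce^{-cn}. \tag{6.1}$$

Since $d$ is 1-Lipschitz,

$$|\ell(x)-\ell(x')|\le\|x-x'\|/n. \tag{6.2}$$

Without an argument, $\ell$ means $\ell(\mu)$. Note that $\ell\ge\log n$.

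### 6.1. One step of the recursion

In this subsection and the next, $g$ is *any* measurable map with $\|g\|\le2\sqrt n$ that vanishes where $\ell(x)>\sqrt n$. With $g=g(y)$, put

$$v=\|g\|^2/n\le4,\qquad b=(\|\varepsilon\|^2-\|\varepsilon+g\|^2)/n .$$

For every real $r$,

$$\|\varepsilon+rg\|^2=\|\varepsilon\|^2-n\{rb+r(1-r)v\}. \tag{6.1.1}$$

Let $G(x)=\log(1+e^x)$, and define

$$X_k=G^{-1}(S_k),\qquad X_{k+1}^*=G^{-1}(S_{k+1,1})+\xi_1 .$$

Then $G'(X_k)=\psi_k$, $-10\ell(y)\le X_k\le S_k$, and

$$S_{k+1}=\beta(y)+\{1-\kappa(y)\}G(X^*_{k+1}). \tag{6.1.2}$$

The map in (3.2) is increasing in $S_{k,j}$, and $S_{k+1,k}\ge\beta(y_k)=S_{k,k}$. Also $S_k\le k+1+\sum_{j\le k}|\xi_j|$ and $|\xi_j|\le\|z_j\|+1$. Therefore

$$S_{k+1}\ge S_k,\qquad (ES_k^2)^{1/2}\le Cn^2\quad(k\le2n+1). \tag{6.1.3}$$

Let $\Lambda$ be the density of $N(\mu,(1-1/n)I)$ relative to $N(\mu,I)$, evaluated at $y$. Thus

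$$\log\Lambda=-\frac n2\log\Big(1-\frac1n\Big)-\frac{\|\varepsilon\|^2}{2(n-1)} .$$

Using $1/n\le-\log(1-1/n)\le1/(n-1)$ and $\Lambda\ge1+\log\Lambda$, we get

$$1-\zeta\le\Lambda\le3,\qquad\text{where }\ \zeta=(\|\varepsilon\|^2-n+1)_+/n. \tag{6.1.4}$$

**Lemma 6.1.1.** *Let $\xi=\gamma\{b+2\sqrt{(1-1/n)v}\,N\}$, with $N$ independent of everything else. For every measurable $f\ge0$,*

$$E[\Lambda f(X^*_{k+1})]=Ef(X_k+\xi).$$

*Proof.* Under the measure with density $\Lambda$ we have $y_1\sim N(\mu,I)$. Moreover $z_1=n^{-1/2}(y_1-\mu)+u$, where $u\sim N(0,(1-1/n)I)$ is independent of $y_1,z_2,z_3,\dots$. Hence $\xi_1=\gamma\{b(y_1)-2n^{-1/2}\langle u,g(y_1)\rangle\}$, where $b(y_1)$ is $b$ computed at $y_1$. Finally, $S_{k+1,1}$ is the same function of $(y_1,z_2,\dots,z_{k+1})$ as $S_k$ is of $(y_0,z_1,\dots,z_k)$. □

**Lemma 6.1.2.** *Let $X$ be an integrable function of $y,z_1,z_2,\dots$, and put $r=G'(X)$. Then*

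$$EG(X+\xi)\le EG(X)+\gamma E\{rb+\tfrac12r(1-r)v\}+Ce^{-cn}.$$

*Proof.* We have $G''=G'(1-G')$ and $|G'''|\le G''$. Taylor's theorem gives

$$G(X+\xi)\le G(X)+r\xi+\tfrac12r(1-r)\xi^2e^{|\xi|}.$$

Suppose $\|\varepsilon\|\le2\sqrt n$. Then $|b|\le4\sqrt v+v\le6\sqrt v$, and so

$$|\xi|\le\gamma\sqrt v\,(6+2|N|)\le(6+2|N|)/60 .$$

Integrating over $N$ and applying the Cauchy–Schwarz inequality,

$$E_N\,\xi^2e^{|\xi|}\le\gamma^2v\,(6+2\cdot3^{1/4})^2\,e^{1/10}\,(2e^{1/450})^{1/2}\le120\gamma^2v=\gamma v .$$

Since $E_N\xi=\gamma b$, the claimed inequality holds conditionally on this event, with no remainder. On the complement, $G$ is 1-Lipschitz, so the conditional inequality fails by at most $C\|\varepsilon\|$. Apply (6.1). □

**Lemma 6.1.3.** *For $H\ge0$ put*

$$F_k=G(H-X_k),\qquad q_k=G'(H-X_k),\qquad D_k=\zeta F_k+6\kappa(y)q_k(S_k+1).$$

*Then*

$$EF_{k+1}\le EF_k+\gamma E\{-q_kb+\tfrac12q_k(1-q_k)v\}+ED_{k+1}+Ce^{-cn}.$$

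*Proof.* Use $G(H-x)=G(x-H)-(x-H)$ and the two preceding lemmas, with $X=X_k-H$. This gives

$$E[\Lambda G(H-X^*_{k+1})]\le EF_k+\gamma E\{-q_kb+\tfrac12q_k(1-q_k)v\}+Ce^{-cn}. \tag{6.1.5}$$

Write $S^*=G(X^*_{k+1})$ and $\kappa=\kappa(y)$. By (6.1.2), $S_{k+1}\ge(1-\kappa)S^*\ge S^*/2$. The derivative of $G^{-1}$ at $x>0$ is $(1-e^{-x})^{-1}\le1+1/x$. Hence

$$X^*_{k+1}-X_{k+1}\le\kappa S^*-\log(1-\kappa)\le2\kappa(S_{k+1}+1).$$

By convexity,

$$G(H-X^*_{k+1})\ge F_{k+1}-2\kappa q_{k+1}(S_{k+1}+1).$$

Multiply by $\Lambda$, use (6.1.4), and substitute in (6.1.5). □

### 6.2. Comparison with $y$ and with $y+g$

**Lemma 6.2.1.** *For every $\mu$, $R(\mu,y+\psi g)\le n+e^{-8\ell}$.*

*Proof.* By convexity it suffices to prove this with $\psi_k$ in place of $\psi$, for $k<2K$.

Suppose first that $\ell\le2\sqrt n$. Lemmas 6.1.1 and 6.1.2, together with (6.1.1), give

$$E[\Lambda G(X^*_{k+1})]\le ES_k+\frac\gamma n\{n-R(\mu,y+\psi_kg)\}+Ce^{-cn}.$$

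The integrand on the left is nonnegative. When $\zeta\le\kappa(y)$, it is at least $S_{k+1}-\beta(y)\ge S_k-\beta(y)$, by (6.1.2)–(6.1.4). Consequently

$$R(\mu,y+\psi_kg)-n\le\frac n\gamma\Big\{E\beta(y)+E[S_k;\ \zeta>\kappa(y)]+Ce^{-cn}\Big\}. \tag{6.2.1}$$

On $\{\|\varepsilon\|\le2\sqrt n\}$, (6.2) shows that $\beta(y)\le2e^{-10\ell}$ and $\kappa(y)\ge19\sqrt{\ell/n}$. On this event, $\zeta>\kappa(y)$ forces $\|\varepsilon\|^2-n>18\sqrt{n\ell}$. Thus

$$P\{\zeta>\kappa(y)\}\le2e^{-40\ell}+Ce^{-cn}.$$

By (6.1.3) and the Cauchy–Schwarz inequality, the right side of (6.2.1) is at most $Cne^{-10\ell}\le e^{-8\ell}$.

Suppose next that $\ell>2\sqrt n$. Then $g(y)\ne0$ implies $\|\varepsilon\|\ge d(\mu)-d(y)\ge e^\ell/2\ge\|g\|$. The excess risk is therefore at most

$$3E[\|\varepsilon\|^2;\ \|\varepsilon\|\ge e^\ell/2]\le Ce^{-10\ell}E\|\varepsilon\|^{12}\le Cn^6e^{-10\ell}\le e^{-8\ell}.\qquad\square$$

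**Lemma 6.2.2.** *Put*

$$\Delta(\mu)=R(\mu,y+\psi g)-R(\mu,y+g),\qquad p(\mu)=P\{\|\varepsilon+g\|^2>n/40\}+n^{-4}.$$

*(a) If $\ell\le\sqrt n$, then $\Delta(\mu)\le C\ell(\sqrt n+n/K)$.*

*(b) If $\eta(\mu)\le c_0$, with $c_0$ sufficiently small, then*

$$\Delta(\mu)\le C\eta(\mu)\,np(\mu)+Cn^{-3},\qquad E(1-\psi)\le Cp(\mu).$$

*Proof.* A superscript $0$ marks the quantities of Lemma 6.1.3 for $H=0$. We have $q_k^0=1-\psi_k=e^{-S_k}$. By (6.1.1),

$$-q_k^0b+\tfrac12q_k^0(1-q_k^0)v\le-n^{-1}\{\|\varepsilon+\psi_kg\|^2-\|\varepsilon+g\|^2\}.$$

Average Lemma 6.1.3 over $K\le k<2K$ and use convexity of the loss:

$$\frac{\gamma\Delta(\mu)}n\le\frac{EF_K^0}K+\frac1K\sum_{k=K+1}^{2K}ED_k^0+Ce^{-cn}. \tag{6.2.2}$$

(a) We have $F_k^0\le11\ell(y)$ and $q_k^0(S_k+1)\le1$. Also $E\zeta^4\le Cn^{-2}$ and $E\ell(y)^4\le C\ell^4$. Hence $EF_K^0\le C\ell$ and $ED_k^0\le C\ell/\sqrt n$, which proves (a).

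(b) We first show that the weights are seldom far from one. Take $H=8\log n$, and write

$$f_k=EF_k,\qquad a_k=Eq_k,\qquad\tau=\ell\sqrt{(\log n)/n},\qquad p=p(\mu).$$

Since $q_k=1-e^{-F_k}$ and $F_k\le19\ell(y)$,

$$q_k\le F_k\le(1+F_k)q_k\le20\ell(y)q_k .$$

When $S_k>2H$ we have $q_k\le2e^{H-S_k}$. Therefore, in all cases,

$$q_k(S_k+1)\le(2H+1)q_k+n^{-7}.$$

The event $\mathcal E=\{|\|\varepsilon\|^2-n|\le8\sqrt{n\log n}\}$ has probability at least $1-2n^{-8}$. On $\mathcal E$ we have $\ell(y)\le2\ell$, $\zeta\le9\sqrt{(\log n)/n}$ and $\kappa(y)\log n\le C\tau$. Using the Cauchy–Schwarz inequality on $\mathcal E^c$, we obtain

$$a_k\le f_k\le40\ell a_k+C\ell n^{-4},\qquad ED_k\le C_1\tau a_k+Cn^{-4}, \tag{6.2.3}$$

where $C_1$ is an absolute constant.

Next put $u=\varepsilon+g$. Since $\|\varepsilon-u\|^2\le\frac32\|\varepsilon\|^2+3\|u\|^2$,

$$n(b-v/2)\ge\tfrac14\|\varepsilon\|^2-\tfrac52\|u\|^2 .$$

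Thus $b-v/2\ge1/16$ on $\mathcal E\cap\{\|u\|^2\le n/40\}$. Moreover $|b|+v\le16$ on $\mathcal E$, and $Eb^2\le C$. It follows that

$$E\{-q_kb+\tfrac12q_k(1-q_k)v\}\le-a_k/16+Cp .$$

Choose $c_0$ so that $C_1\tau\le\gamma/32$, and let $m_k=f_k-C_1\tau a_k$. Then $f_k/2\le m_k\le f_k$. Lemma 6.1.3 and (6.2.3) give

$$m_{k+1}\le m_k-\frac\gamma{32}a_k+Cp\le\Big(1-\frac c\ell\Big)m_k+Cp. \tag{6.2.4}$$

We have $m_0\le C\ell$ and $K\ge(\ell\log n)/c_0$. For small $c_0$, iterating (6.2.4) yields

$$m_K\le C\ell(e^{-cK/\ell}+p)\le C\ell p .$$

Summing the first inequality in (6.2.4) from $K$ to $2K$ now gives

$$f_K\le C\ell p,\qquad\sum_{k=K}^{2K}a_k\le CKp. \tag{6.2.5}$$

Finally, $F_k^0\le F_k$, $q_k^0\le q_k$ and $D_k^0\le D_k$. Substituting (6.2.3) and (6.2.5) in (6.2.2), we get

$$\Delta(\mu)\le Cn\{(\ell/K+\tau)p+n^{-4}\}.$$

The bound on $E(1-\psi)$ follows from (6.2.5). □

### 6.3. Proof of Theorem 3.1

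Given $\Gamma$, the James–Stein estimate $J$ has risk $n-E\|y_\Gamma\|^{-2}$. By Jensen's inequality,

$$R(\mu,J)\le n-\binom n3^{-1}\frac1{3+d(\mu)^2}\le n-6e^{-5\ell}. \tag{6.3.1}$$

Convexity, Lemma 6.2.1 and $n^{-3}\ge e^{-3\ell}$ give $R(\mu,\tilde\mu)\le n-5e^{-8\ell}$. This proves (i). It also proves (ii) when $\ell>\sqrt n/2$.

Assume from now on that $\ell\le\sqrt n/2$, as is automatic in (iii). When $\|\varepsilon\|\le2\sqrt n$, the indicator in (3.1) equals one, and $y+g$ is the projection of $\hat\mu$ on a ball containing $\mu$. Hence $\|y+g-\mu\|\le\|\hat\mu-\mu\|$. Otherwise $\|\varepsilon+g\|\le2\|\varepsilon\|$. Thus

$$R(\mu,y+g)\le R(\mu,\hat\mu)+Ce^{-cn},\qquad p(\mu)\le P\{\|\hat\mu-\mu\|^2>n/40\}+2n^{-4}. \tag{6.3.2}$$

By convexity and (6.3.1), $R(\mu,\tilde\mu)\le R(\mu,y+\psi g)+n^{-2}$. Lemma 6.2.2 now gives (ii) and the first line of (3.4). The second line is Markov's inequality.

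For (3.5), note that $E\|J-y\|\le2\sqrt n$, so

$$E\|\tilde\mu-y-g\|\le2\sqrt n\,E(1-\psi)+4n^{-5/2}.$$

Also,

$$\|\hat\mu-y-g\|\le(\|\hat\mu-\mu\|-\tfrac12\sqrt n)_++(\|\varepsilon\|-\tfrac32\sqrt n)_++2\sqrt n\,1\{\ell(y)>\sqrt n\}.$$

The right side has expectation at most $R(\mu,\hat\mu)/(2\sqrt n)+Ce^{-cn}$. Lemma 6.2.2(b), (6.3.2) and Markov's inequality complete the proof. □

### 6.4. Proof of Theorem 4.1

We use random coding with a threshold decoder (Shannon 1957) and a normal approximation to the log likelihood ratio, as in Polyanskiy, Poor and Verdú (2010).

Put $T=\rho/(2\sqrt n)$. Let $\phi$ and $Q$ be the densities of $N(0,I)$ and $N(0,(1+T^2)I)$. By Jensen's inequality we may assume that $\delta$ is nonrandomized.

Under the prior $N(0,T^2I)$, the Bayes rule is $T^2y/(1+T^2)$, with Bayes risk $n-n/(1+T^2)$. Both $y$ and any minimax $\delta$ therefore lie within $\sqrt{n/(1+T^2)}$ of this rule in $L^2(Q)$. Hence

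$$\|\delta-y\|_{L^2(Q)}\le2\sqrt n/T. \tag{6.4.1}$$

Let $M=\lceil(1+T^2)^{n/2}/\sqrt{nT}\rceil$, and draw $\mu_1,\dots,\mu_M$ independently from this prior. Put

$$w_j(y)=\frac{\phi(y-\mu_j)}{MQ(y)} .$$

Let $\hat\mu(y)$ be the first $\mu_j$ with $w_j(y)\ge n$ and $\|y-\mu_j\|\le2\sqrt n$. If there is none, let $\hat\mu(y)=y$. Write $w=w_1(\mu_1+\varepsilon)$. Expectations below include the choice of the $\mu_j$.

*The risk of $\hat\mu$.* For fixed $y$, $Ew_j(y)=1/M$. Given $\mu_1$ and $\varepsilon$, the probability that $w_j(\mu_1+\varepsilon)\ge n$ for some $j\ne1$ is therefore at most $1/n$. The loss never exceeds $(\|\varepsilon\|+2\sqrt n)^2$. The same argument applies to each index, so by (6.1),

$$E\,\frac1M\sum_jR(\mu_j,\hat\mu)\le E[\|\varepsilon\|^2;\ w<n]+C. \tag{6.4.2}$$

*The risk of $\delta$.* Let $V(y)=\sum_jw_j1\{w_j<T\}(y-\mu_j)$. In the average risk, discard the terms with $w_j\ge T$, expand the square about $y$, and use (6.4.1). This gives

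$$\frac1M\sum_jR(\mu_j,\delta)\ge B:=\int\sum_jw_j1\{w_j<T\}\|y-\mu_j\|^2\,Q(y)\,dy-\frac{4\sqrt n}T\|V\|_{L^2(Q)}.$$

The quantity $B$ does not depend on $\delta$.

For fixed $y$, the summands of $V(y)$ are independent. Their total mean is $E[\varepsilon1\{w<T\}\mid\mu_1+\varepsilon=y]$, whose squared norm has $Q$-integral at most $n$. The sum of their second moments has $Q$-integral at most $Tn$. Hence $E\|V\|^2_{L^2(Q)}\le2Tn$, and

$$EB\ge E[\|\varepsilon\|^2;\ w<T]-6n/\sqrt T\ge E[\|\varepsilon\|^2;\ w<T]-C. \tag{6.4.3}$$

*The difference.* With $y=\mu_1+\varepsilon$, the choice of $M$ gives

$$\log w=\tfrac12\log(nT)-\theta+Z,\qquad Z=\frac12\sum_{i=1}^n\Big(\frac{y_i^2}{1+T^2}-\varepsilon_i^2\Big),$$

where $0\le\theta\le\log2$ and $i$ indexes coordinates. Since $\rho\ge n^3$, the inequality $|Z|\le\frac15\log\rho$ implies $n\le w<T$.

The summands of $Z$ are independent and identically distributed. They have mean zero, variance $T^2/(1+T^2)\in[\frac12,1]$, and uniformly bounded third absolute moments. The Berry–Esseen theorem and $E|\|\varepsilon\|^2-n|\le\sqrt{2n}$ give

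$$E[\|\varepsilon\|^2;\ n\le w<T]\ge nP\Big\{|N|\le\frac{\log\rho}{5\sqrt n}\Big\}-C\sqrt n .$$

Combine this with (6.4.2), (6.4.3) and $P\{\|\mu_j\|>\rho\}\le Ce^{-cn}$. Some choice of $\mu_1,\dots,\mu_M$ then makes

$$B-\frac1M\sum_jR(\mu_j,\hat\mu)-\frac nM\#\{j:\|\mu_j\|>\rho\}$$

at least the right side of (4.1), which is positive for large $n$. Fix that choice. For any minimax $\delta$, the last display is at most

$$\frac1M\sum_{j:\|\mu_j\|\le\rho}\{R(\mu_j,\delta)-R(\mu_j,\hat\mu)\}.$$

One of these means satisfies (4.1). □

### 6.5. Proof of Theorem 5.1

By rescaling the data and the given estimate, assume that $\sigma=1$.

We need one identity. Let $x\sim N(m,tI)$ with $t\ge1$. Represent it as

$$x=m'+\varepsilon',\qquad m'=m+\sqrt{t-1}\,u,$$

where $u,\varepsilon'$ are independent standard normal vectors. Then $E(\varepsilon'\mid x)=(x-m)/t$. For any bounded function $V$ of $x$ and auxiliary randomness, expanding the squares gives

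$$E\|x+V-m\|^2-nt=t\,E\{R(m',x+V)-n\}-(t-1)E\|V\|^2. \tag{6.5.1}$$

Here $R$ is the risk at unit variance.

The event $\mathcal B=\{|s^2-1|\le\omega\}$ has probability at least $1-2e^{-50L}$. Conditionally on a value of $s$ in this event, we use (6.5.1) with

$$t=\sigma_0^{-2}\in[1,1+3\omega],\qquad x=y/\sigma_0,\qquad m=\mu/\sigma_0 .$$

Take $c_1$ small enough that $3\omega\le1/640$ and $2c_1\le c_0$.

Write $\delta_1$ and $\delta_2$ for the two estimates in braces in (5.1). Since $\|\delta_1-\mu\|\le\|\varepsilon\|+2s\sqrt n$,

$$E[\|\delta_1-\mu\|^2;\ \mathcal B^c]\le Cne^{-25L}. \tag{6.5.2}$$

Given $\Gamma$, the risk of $\delta_2$ is $n-\frac\nu{\nu+2}E\|y_\Gamma\|^{-2}$ (James and Stein 1961). As in (6.3.1), its overall risk is at most $n-4e^{-5\ell}$.

*Dominance.* Suppose $\ell\le2L$. On $\mathcal B$, (6.5.1) and Lemma 6.2.1 bound the conditional excess risk of $\delta_1$ by $Ee^{-8\ell(m')}$. When $\|u\|\le2\sqrt n$ we have $\ell(m')\ge\ell-2/\sqrt n$, so this expectation is at most $2e^{-8\ell}$. Together with (6.5.2), the total excess risk of $\delta_1$ is at most $3e^{-8\ell}$.

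Suppose instead that $\ell>2L$. If $\delta_1\ne y$, then $d(y)\le se^L$, and so $\|\varepsilon\|+s\ge e^{\ell/2}/2$. The excess risk is at most

$$E\big[(\|\varepsilon\|+2s\sqrt n)^2\{2e^{-\ell/2}(\|\varepsilon\|+s)\}^{40}\big]\le Cn^{21}e^{-20\ell}\le e^{-8\ell},$$

because $\ell>8\log n$. In both cases, convexity gives $E\|\tilde\mu-\mu\|^2\le n-e^{-8\ell}$.

*Comparison with $\hat\mu$.* Let $\ell\le L/2$, and condition on a value of $s$ in $\mathcal B$. Write $r=E\|x+g(x)-m\|^2$. Subtracting (6.5.1) for $V=g$ from (6.5.1) for $V=\psi g$ gives

$$E\|x+\psi g-m\|^2-r\le tE\Delta(m')+8n(t-1)E(1-\psi). \tag{6.5.3}$$

When $\|u\|\le2\sqrt n$, we have $\ell(m')\le L$, so Lemma 6.2.2(b) applies at $m'$. On the same event $\|m'-m\|^2\le n/160$. Markov's inequality therefore gives

$$Ep(m')\le160r/n+2n^{-4}.$$

The event $\|u\|>2\sqrt n$ contributes at most $Ce^{-cn}$ to (6.5.3), since $\Delta\le9n$. Hence (6.5.3) is at most $C\eta'r+Cn^{-3}$.

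The projection argument for (6.3.2) shows that

$$r\le t\,E(\|\hat\mu-\mu\|^2\mid s)+Ce^{-cn}.$$

Divide by $t$, integrate over $s$, and add (6.5.2). The term $n^{-3}\delta_2$ adds at most $n^{-2}$ to the risk, which completes the proof. □

## References

Barnhard, H. (2026). Model averaging for spatial shrinkage. arXiv:2606.12324.

Berger, J. (1982). Bayesian robustness and the Stein effect. *J. Amer. Statist. Assoc.* 77, 358–368.

Bickel, P. J. (1984). Parametric robustness: small biases can be worthwhile. *Ann. Statist.* 12, 864–879.

Breiman, L. (1992). The little bootstrap and other methods for dimensionality selection in regression: X-fixed prediction error. *J. Amer. Statist. Assoc.* 87, 738–754.

Efron, B. and Morris, C. (1971). Limiting the risk of Bayes and empirical Bayes estimators, Part I: the Bayes case. *J. Amer. Statist. Assoc.* 66, 807–815.

Even-Dar, E., Kearns, M., Mansour, Y. and Wortman, J. (2008). Regret to the best vs. regret to the average. *Machine Learning* 72, 21–37.

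George, E. I. (1986). Minimax multiple shrinkage estimation. *Ann. Statist.* 14, 188–205.

Hodges, J. L. and Lehmann, E. L. (1952). The use of previous experience in reaching statistical decisions. *Ann. Math. Statist.* 23, 396–407.

James, W. and Stein, C. (1961). Estimation with quadratic loss. *Proc. Fourth Berkeley Symp. Math. Statist. Probab.* 1, 361–379.

Juditsky, A., Rigollet, P. and Tsybakov, A. B. (2008). Learning by mirror averaging. *Ann. Statist.* 36, 2183–2206.

Kapralov, M. and Panigrahy, R. (2011). Prediction strategies without loss. *Advances in Neural Information Processing Systems* 24.

Kuriki, S. and Takemura, A. (2000). Shrinkage estimation towards a closed convex set with a smooth boundary. *J. Multivariate Anal.* 75, 79–111.

Leung, G. and Barron, A. R. (2006). Information theory and mixing least-squares regressions. *IEEE Trans. Inform. Theory* 52, 3396–3410.

Li, K. C. (1983). From Stein's unbiased risk estimates to the method of generalized cross-validation. Technical Report 83-34, Department of Statistics, Purdue University. Published version: *Ann. Statist.* 13 (1985), 1352–1377.

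Li, K. C. and Hwang, J. T. (1984). The data-smoothing aspect of Stein estimates. *Ann. Statist.* 12, 887–897.

Oliveira, N. L., Lei, J. and Tibshirani, R. J. (2021). Unbiased risk estimation in the normal means problem via coupled bootstrap techniques. arXiv:2111.09447.

Ordentlich, E. (2020). Denoising as well as the best of any two denoisers. arXiv:2007.05905.

Polyanskiy, Y., Poor, H. V. and Verdú, S. (2010). Channel coding rate in the finite blocklength regime. *IEEE Trans. Inform. Theory* 56, 2307–2359.

Ramani, S., Blu, T. and Unser, M. (2008). Monte-Carlo SURE: a black-box optimization of regularization parameters for general denoising algorithms. *IEEE Trans. Image Process.* 17, 1540–1554.

Shannon, C. E. (1957). Certain results in coding theory for noisy channels. *Information and Control* 1, 6–25.

Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* 9, 1135–1151.

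Zhou, H. H. and Hwang, J. T. G. (2005). Minimax estimation with thresholding and its application to wavelet analysis. *Ann. Statist.* 33, 101–125.
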